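# Juntas, Metric Entropy and Learning on the Solid Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathscr P_{n,d}$ be the class of polynomials $f:[-1,1]^n\to[-1,1]$ of degree at most $d$. Eskenazis, Ivanisvili and Streck showed that learning this class from random vertices of the cube takes $\Omega(2^d\log n)$ examples. We prove that the exponential dependence on $d$ disappears under the uniform measure of the solid cube. For large $n$, the query complexity is $2^{\Theta(d/\log d)}\log n$ at any small fixed accuracy, and it is
$$2^{(\pi+o(1))\,d/\log d}\,\log n$$
at accuracy $d^{-A}$, for every fixed $A\ge3$. The metric entropy of $\mathscr P_{n,d}$ obeys the same estimates. The upper bounds come from a junta theorem of subexponential size, proved by combining entropy decay along a triangular transport with a logarithmic integral. On the torus, the same results hold with $e^{\pi^2/e}$ in place of $2^\pi$.

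## 1 Introduction

Let $\mu$ be the uniform probability measure on $I=[-1,1]$ and consider the class
$$\mathscr P_{n,d}=\{f:I^n\to[-1,1]:\ f\text{ is a polynomial of total degree at most }d\},$$
equipped with the norm $\|\cdot\|_2$ of $L_2(\mu^n)$. Its restriction to $\{-1,1\}^n$ is exactly the class $\mathscr F_{n,d}$ of bounded degree-$d$ functions on the discrete hypercube, since multilinear extension preserves the supremum norm. Logarithms are natural unless a base is shown.

### 1.1 Learning on the solid cube

Write $\mathsf Q_r(\mathscr P_{n,d},\varepsilon,\delta)$ for the least $Q$ for which some measurable rule, given $Q$ independent examples $(X_k,f(X_k))$ with $X_k\sim\mu^n$, returns $f^*$ satisfying $\|f^*-f\|_2^2\le\varepsilon$ with probability at least $1-\delta$, for every $f\in\mathscr P_{n,d}$.

The discrete version of this quantity has been studied closely. Eskenazis and Ivanisvili [EI22] proved that $O_{d,\varepsilon,\delta}(\log n)$ random vertices suffice to learn $\mathscr F_{n,d}$. With the recent polynomial bounds for Bohnenblust–Hille constants [Iva26, STV26], their estimate reads $d^{O(d)}\log n$ for fixed $\varepsilon,\delta$. Eskenazis, Ivanisvili and Streck [EIS23] showed that $\Omega(2^d\log n)$ examples are needed for small $\varepsilon$ and large $n$, and that the metric entropy of $\mathscr F_{n,d}$ is then $2^{\Theta(d)}\log n$.

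Their lower bound uses decision trees which read $d-1$ signs and output a variable attached to the resulting leaf. Each sign costs one unit of degree, because the vertices of the cube are far apart. This suggests a question. *Is the exponential dependence on $d$ a property of bounded polynomials, or of the discreteness of the measure?* We show that it comes from discreteness, and determine what replaces it.

Throughout, $o(1)$ refers to $d\to\infty$. The accuracy $\varepsilon=\varepsilon(d)$ is assumed to satisfy
$$0<\varepsilon\le\tfrac1{400}\qquad\text{and}\qquad \log(d/\varepsilon)=d^{\beta+o(1)}\ \text{ for some }\beta\in[0,1).\tag{1}$$
Constant and inverse polynomial accuracies both have $\beta=0$. Put
$$\Gamma_d=\frac{\pi}{1-\beta}\cdot\frac d{\log d}.$$

**Theorem 1.** *There is a universal constant $c>0$ with the following property. Assume (1) and fix $\delta\in(0,1)$. For large $d$ and all sufficiently large $n$,*
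$$2^{cd/\log d}\ \le\ \frac{\mathsf Q_r(\mathscr P_{n,d},\varepsilon,\delta)}{\log n}\ \le\ 2^{(1+o(1))\Gamma_d}.$$
*If $\varepsilon\le d^{-3}$, the middle term equals $2^{(1+o(1))\Gamma_d}$.*

At fixed accuracy we thus determine the order of the exponent, but not its leading constant. As in [EIS23], $n$ must be large in terms of the other parameters. We make no claim about running time.

### 1.2 Metric entropy and juntas

Let $\mathsf M(\mathscr P_{n,d},\rho)$ be the largest size of a subset of $\mathscr P_{n,d}$ whose pairwise distances exceed $\rho$. One real label can carry arbitrarily many bits, so the counting argument of [EIS23] for Boolean classes does not apply here. We use the following substitute, whose lower bound adapts the multiscale argument of Do Ba, Indyk, Price and Woodruff [DIPW10].

**Proposition 2.** *For $d\ge1$, $\varepsilon\in(0,\frac14]$ and $\delta\in(0,1)$,*
$$\min\Big\{n,\frac{(1-\delta)\log\mathsf M(\mathscr P_{n,d},8\sqrt\varepsilon)-\log2}{\log(1/\sqrt\varepsilon)}\Big\}\le\mathsf Q_r(\mathscr P_{n,d},\varepsilon,\delta)\le\Big\lceil\frac{48}\varepsilon\log\frac{\mathsf M(\mathscr P_{n,d},\sqrt\varepsilon/2)}\delta\Big\rceil.$$

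**Theorem 3.** *Assume (1) and let $\rho\in[\sqrt\varepsilon/2,8\sqrt\varepsilon]$. For large $d$ and all sufficiently large $n$,*
$$2^{cd/\log d}\ \le\ \frac{\log\mathsf M(\mathscr P_{n,d},\rho)}{\log n}\ \le\ 2^{(1+o(1))\Gamma_d}.$$
*If $\varepsilon\le d^{-3}$, the middle term equals $2^{(1+o(1))\Gamma_d}$.*

*Proof of Theorem 1.* Combine Proposition 2 with Theorem 3, noting that (1) gives $1/\varepsilon=2^{o(d/\log d)}$. $\square$

Let $\mathsf J(d,\varepsilon)$ be the least $k$ such that, for all $n$ and $f\in\mathscr P_{n,d}$, some set $J$ of at most $k$ coordinates satisfies $\|f-\mathbb E[f\mid x_J]\|_2^2\le\varepsilon$. On the discrete hypercube, the corresponding number is $2^{\Theta(d)}$ for small fixed $\varepsilon$, by the theorem of Dinur, Friedgut, Kindler and O'Donnell [DFKO07] and the example of decision trees.

**Theorem 4.** *Assume (1). For large $d$,*
$$2^{cd/\log d}\le\mathsf J(d,\varepsilon)\le2^{(1+o(1))\Gamma_d}.$$
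*If $\varepsilon\le d^{-3}$, then $\mathsf J(d,\varepsilon)=2^{(1+o(1))\Gamma_d}$.*

The closest earlier results on continuous spaces are the junta theorems for $\ell_\infty$-Lipschitz functions due to Austin [Aus16] (see also [BEFKS16, Bou17]). Together with Markov's inequality, they show that $\mathsf J(d,\varepsilon)$ is finite. A Lipschitz bound alone cannot give a subexponential estimate: the function
$$(x,y)\mapsto\min\{1,10m\min_{i\le m}|x_i|\}\,y_{\operatorname{sign}(x)}$$
is $O(m)$-Lipschitz and far from every junta of size $2^{m-1}$. To our knowledge, no subexponential bound was known for any of the three quantities above.

### 1.3 Address systems

The leaves of a decision tree have the following polynomial analogue. An *address system of degree $d$* is a finite family $(g_a)$ of polynomials of degree at most $d$, in any number of variables, such that $\sum_a|g_a|\le1$ on the cube. Its *weight* is $W=\sum_a\|g_a\|_2^2$. It is *balanced* if all the norms $\|g_a\|_2$ agree. Theorems 3 and 4 reduce to the next two statements.

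**Theorem 5.** *There is a universal constant $C$ with the following property. If $d\ge C$ and $1\le s\le d/\log^4d$, then every address system of degree $d$ and weight at least $e^{-s}$ satisfies*
$$\max_a\|g_a\|_2^2\ge2^{-H(d,s)},\qquad\text{where }\ H(d,s)=\Big(1+\frac C{\log d}\Big)\frac{\pi d}{\log\big(d/(s\log^3d)\big)}.$$

**Theorem 6.** *For large $d$, there are balanced address systems of degree $d$ with $M$ members and weight $W$ in each of the following cases:*

*(a) $M=2^{\lfloor d/(200\log d)\rfloor}$ and $W\ge\frac12$;*

*(b) $M\ge2^{(\pi-o(1))d/\log d}$ and $W\ge d^{-14/5}$.*

The logarithm arises as follows. Suppose $g_a$ lives on a set of measure $2^{-H}$. Moving a typical point of that set for time $t$ in a suitable direction decreases $|g_a|$ by a factor of about $e^{-Ht}$. Along this path $g_a$ is a bounded trigonometric polynomial of degree $d$, so its logarithmic integral $\int t^{-2}\log(1/|g_a|)\,dt$ is at most about $\pi d$ (see [Koo88] for this classical principle). Integrating over $1/d\lesssim t\lesssim1$ leads to $H\log d\lesssim\pi d$.

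### 1.4 Trigonometric polynomials

Let $\mathscr T_{n,d}$ consist of the real trigonometric polynomials on $(\mathbb R/2\pi\mathbb Z)^n$ which are bounded by $1$ and whose frequencies satisfy $|\alpha|_1\le d$.

**Theorem 7.** *Theorems 1, 3 and 4 hold for $\mathscr T_{n,d}$ and Haar measure, with $\pi$ replaced by $\pi^2/(e\log2)$ in the definition of $\Gamma_d$.*

### Structure of the paper

Theorem 5 is proved in Section 2 and Theorem 6 in Section 3. Section 4 contains the proofs of Theorems 3 and 4 and of Proposition 2. Section 5 treats the torus.

## 2 Transport and the logarithmic integral

We begin with the form of the logarithmic integral that we need. The comparison of linear factors in its proof goes back to Rivlin [Riv60].

**Lemma 8.** *Let $G$ be a trigonometric polynomial of degree at most $d$ with $|G|\le1$ and $G(0)\ne0$. For $y>0$ and $0<t_0\le\pi$,*
$$\int_0^{t_0}\frac{y}{\pi(y^2+t^2)}\log|G(t)|\,dt\ \ge\ \log|G(0)|-dy.$$

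*Proof.* Reflecting zeros across the unit circle, write $|G(t)|=c\prod_{j\le k}|e^{\mathrm it}-\zeta_j|$ with $k\le2d$ and $|\zeta_j|\ge1$. Let $r=e^{-y}$. The Poisson integral of $\log|G|$ at $r$ equals $\log c+\sum_j\log|r-\zeta_j|$. Since
$$|r-\zeta_j|^2-r|1-\zeta_j|^2=(1-r)(|\zeta_j|^2-r)\ge0,$$
this is at least $\log|G(0)|-dy$. The normalized Poisson kernel is the periodization of $y/(\pi(y^2+t^2))$, and so dominates it. As $\log|G|\le0$, the lemma follows. $\square$

Let $D$ denote relative entropy, and write $\operatorname{Ent}(h)=\int h\log h\,d\mu$ for a probability density $h$. The next lemma moves points along ellipses, as in Sarantopoulos' proof of Bernstein's inequality [Sar91]. To obtain the sharp constant, we let the reference measure move too.

**Lemma 9.** *There are a universal constant $C$ and probability measures $\mu_t$ on $I$ with the following property. Let $\Lambda\ge1$ and let $h\le e^\Lambda$ be a continuous probability density with respect to $\mu$. Then there is a function $u_h$ with $x^2+u_h(x)^2\le1$ on $I$ such that, for $X\sim h\mu$ and $0\le t\le1/(C\Lambda)$,*
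$$D\big(\operatorname{law}(X\cos t+u_h(X)\sin t)\,\big\|\,\mu_t\big)\le\Big(1-\frac t{\log2}+C\Lambda t^2\Big)\operatorname{Ent}(h).\tag{2}$$

*Proof.* Put $\ell=\max\{\log h,-\lambda\}$, where $\lambda\in[0,1]$ is the least number for which $\int\ell\,d\mu=0$. Such a number exists by continuity, because $\ell\ge0$ when $\lambda=0$ and $\ell\le h-1$ when $\lambda=1$. Let $\eta(p)=p\log(1/p)$.

*Claim.* Every measurable $E\subseteq I$ satisfies $\int_E\ell\,d\mu\le\eta(\mu(E))$.

*Proof.* We may assume $p=\mu(E)<1$. Let $q=\mu(E\cap\{\ell=\log h\})$. Jensen's inequality and the identity $\int_E\ell\,d\mu=-\int_{E^c}\ell\,d\mu$ give, respectively,
$$\int_E\ell\,d\mu\le\eta(q)-\lambda(p-q)\qquad\text{and}\qquad\int_E\ell\,d\mu\le\lambda(1-p).$$
Add these with weights $1-p$ and $p-q$. Since $\eta$ is concave and $\eta(1)=0$, we get
$$(1-q)\int_E\ell\,d\mu\le(1-p)\eta(q)\le(1-q)\eta(p).\qquad\square$$

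Define $v(x)=\frac1{\log2}\int_{-1}^x\ell(\xi)\,d\xi$, so that $v(\pm1)=0$. Writing $p=(1+x)/2$, the claim gives
$$v(x)\in\Delta(x):=\frac2{\log2}\big[-\eta(1-p),\,\eta(p)\big].$$
By the binary entropy inequality $\eta(p)+\eta(1-p)\le2\log2\sqrt{p(1-p)}$ (see [Lin91]), the length of $\Delta(x)$ is at most $2\sqrt{1-x^2}$. Hence, if $-u_*(x)$ is its midpoint,
$$u_*(x)+\Delta(x)\subseteq\big[-\sqrt{1-x^2},\sqrt{1-x^2}\,\big].$$
Near $x=\pm1$, the same inclusion holds with $0$ in place of $u_*(x)$. By convexity, it holds on all of $I$ for $u_0=\chi u_*$, where $\chi:I\to[0,1]$ is a suitable smooth cutoff vanishing near $\pm1$. The smooth function $u_0$ does not depend on $h$.

Set $u_h=u_0+v$, and let $\mu_t$ be the image of $\mu$ under $x\mapsto x\cos t+u_0(x)\sin t$. Then $x^2+u_h(x)^2\le1$. Since $0\in\Delta(x)$, the same holds for $u_0$, so $\mu_t$ is supported in $I$.

It remains to prove (2). Let $\tau=\tan t\in[t,2t]$. In the stated range, $\mathrm{id}+\tau u_0$ and $\mathrm{id}+\tau u_h$ are increasing diffeomorphisms of $I$. Put
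$$R=(\mathrm{id}+\tau u_0)^{-1},\qquad S=R\circ(\mathrm{id}+\tau u_h).$$
Applying the injective map $x\mapsto R(x/\cos t)$ to both measures shows that the left side of (2) equals
$$D(\operatorname{law}(S(X))\,\|\,\mu)=\operatorname{Ent}(h)-\int h\log S'\,d\mu.\tag{3}$$
We have $|R''|\le C\tau$, so $R'(x+\tau u_h(x))=(1+\tau u_0'(x))^{-1}+O(\tau^2|v(x)|)$. Using $|\ell|\le\Lambda$ and $\|v\|_\infty\le C\|\ell\|_2$, we obtain
$$z:=S'-1=\frac{\tau\ell}{\log2}+r,\qquad|r|\le C\tau^2\big(|\ell|+\|\ell\|_2\big).$$
Moreover $\int r\,d\mu=0$, because $S$ fixes both endpoints.

From $|\ell|\le|\max\{\log h,-1\}|$ we get the pointwise estimate
$$\ell^2+|h-1|\,|\ell|\le C(h\log h-h+1).$$
Thus $\|\ell\|_2^2\le C\operatorname{Ent}(h)$ and $\int h\ell^2\,d\mu\le C\Lambda\operatorname{Ent}(h)$. Together with Pinsker's inequality $\|h-1\|_1^2\le2\operatorname{Ent}(h)$, this yields
$$\Big|\int hr\,d\mu\Big|=\Big|\int(h-1)r\,d\mu\Big|\le C\tau^2\operatorname{Ent}(h),\qquad\int hz^2\,d\mu\le C\Lambda\tau^2\operatorname{Ent}(h).$$
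Finally, $|z|\le\frac12$ in the stated range, so $\log(1+z)\ge z-z^2$. Since $\int h\ell\,d\mu\ge\operatorname{Ent}(h)$, we conclude that
$$\int h\log S'\,d\mu\ge\Big(\frac\tau{\log2}-C\Lambda\tau^2\Big)\operatorname{Ent}(h).$$
Substituting this into (3) proves (2). $\square$

We now apply Lemma 9 one coordinate at a time, in the manner of Knothe [Kno57] and Talagrand [Tal96].

*Proof of Theorem 5.* Let the system be defined on $I^n$. Discard its zero members and write
$$w_a=\|g_a\|_2^2,\qquad E=\sum_a\frac{w_a}W\log\frac1{w_a}.$$
Since $\max_aw_a\ge e^{-E}$, it suffices to bound $E$. Choose a random index $A$ with $\mathbb P\{A=a\}=w_a/W$. Given $A=a$, choose $X\in I^n$ with density $g_a^2/w_a$. By Jensen's inequality,
$$-\mathbb E\log|g_A(X)|\le\log\mathbb E\,|g_A(X)|^{-1}=\log\frac{\sum_a\|g_a\|_1}W\le s.\tag{4}$$

Let $h_j$ be the conditional density of $X_j$ given $A,X_1,\ldots,X_{j-1}$. It is an average of squares of univariate polynomials of degree at most $d$. The Legendre expansion gives $\|P\|_\infty^2\le(d+1)^2\|P\|_2^2$ for each such polynomial $P$, so $h_j\le(d+1)^2$. Lemma 9 therefore applies with $\Lambda=2\log(d+1)$, and its construction depends measurably on $h_j$. Define
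$$X_j(t)=X_j\cos t+u_{h_j}(X_j)\sin t.$$
Then $X(t)\in I^n$ for every real $t$. Hence $t\mapsto g_A(X(t))$ is a trigonometric polynomial of degree at most $d$, bounded by $1$.

Put $t_0=1/\log^2d$ and $\kappa=1/\log2-C\Lambda t_0$, and let $t\in[0,t_0]$. Given $A$, the first $j-1$ coordinates of $X(t)$ are functions of $X_1,\ldots,X_{j-1}$. The chain rule, convexity of relative entropy and (2) thus give
$$D\big(\operatorname{law}(X(t)\mid A=a)\,\big\|\,\mu_t^n\big)\le(1-\kappa t)\sum_j\mathbb E[\operatorname{Ent}(h_j)\mid A=a]\le(1-\kappa t)\log\frac1{w_a}.$$
In the last step we used that the sum is the entropy of the density $g_a^2/w_a\le1/w_a$.

Let $m_a=\int|g_a|\,d\mu_t^n$, so that $\sum_am_a\le1$. The Gibbs variational inequality, followed by Jensen's inequality, gives
$$\mathbb E\log|g_A(X(t))|\le\sum_a\frac{w_a}W\Big((1-\kappa t)\log\frac1{w_a}+\log m_a\Big)\le\log\frac{\sum_am_a}W-\kappa tE\le s-\kappa tE.\tag{5}$$

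Apply Lemma 8 along each path and take expectations. By (4) and (5), for $0<y<t_0$,
$$-s-dy\le\int_0^{t_0}\frac{y\,(s-\kappa tE)}{\pi(y^2+t^2)}\,dt\le s-\frac{\kappa Ey}\pi\log\frac{t_0}y.$$
Therefore
$$E\le\frac{\pi(d+2s/y)}{\kappa\log(t_0/y)}.$$
The choice $y=s\log d/d$ gives $E\le H(d,s)\log2$. $\square$

## 3 Large address systems

### 3.1 Constant weight

A bounded polynomial needs degree about $1/|x|$ to detect the sign of $x$, which suggests a total cost of $m\log m$ for $m$ uniform coordinates. Reducing the error in each coordinate separately would cost a second logarithm. Such losses are avoided in the theory of robust polynomials [BNRW07, She13] and by the transducers of [BJY24]. The construction below borrows the idea of composing first and truncating once. It uses the classical Schur function with constant parameters (see [Sim05]).

*Proof of Theorem 6(a).* For $x\in I$, the map
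$$F(z)\longmapsto\frac{x+zF(z)}{1+xzF(z)}$$
preserves the class of holomorphic functions bounded by $1$ on the unit disc. Each iteration fixes one further Taylor coefficient. The iterates of $0$ therefore converge to a function $F_x$ in this class, which satisfies
$$F_x=x+zF_x-xzF_x^2.$$
By induction, the coefficient of $z^j$ in $F_x$ is a real polynomial in $x$ of degree at most $2j+1$. Also $F_{-x}=-F_x$.

For $x\in(0,1]$ and $r\in[0,1)$, the number $F=F_x(r)$ lies in $[0,1]$, and
$$1-F=\frac{(1-x)(1-rF)}{1+xrF}\le(1-x)\big((1-F)+(1-r)\big).$$
Consequently, for $x\ne0$,
$$1-\operatorname{sign}(x)F_x(r)\le\min\Big\{1,\frac{1-r}{|x|}\Big\}.\tag{6}$$

Let $m=\lfloor d/(200\log d)\rfloor$ and $N=\lfloor d/4\rfloor$. For $a\in\{-1,1\}^m$ and $x\in I^m$, define
$$G_{a,x}(z)=\prod_{i=1}^m\Big(\frac{1+a_iF_{x_i}(z)}2\Big)^2,\qquad g_a(x)=\sum_{0\le j<N}\Big(1-\frac jN\Big)[z^j]\,G_{a,x}.$$
Each $g_a$ has degree at most $2N+2m\le d$. These polynomials differ by sign changes of the variables, so their norms agree. By the parallelogram identity,
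$$\sum_a|G_{a,x}(z)|=\prod_i\frac{1+|F_{x_i}(z)|^2}2\le1.$$
Now $g_a(x)$ is the average of the boundary values of $G_{a,x}$ against the Fejér kernel $K_N$. Hence $\sum_a|g_a(x)|\le1$.

Let $r=1-1/N$ and let $P_r$ be the Poisson kernel, with both kernels normalized to have mean one. For $|t|\le\pi$,
$$K_N(t)\le\min\Big\{N,\frac{\pi^2}{Nt^2}\Big\}\le\frac{11N}{1+N^2t^2}\le11P_r(t).$$
Take $a=\operatorname{sign}(x)$. Since $\operatorname{Re}(1-G_{a,x})\ge0$, this comparison and (6) give
$$1-g_a(x)\le11\big(1-G_{a,x}(r)\big)\le11\sum_{i=1}^m\min\Big\{1,\frac1{N|x_i|}\Big\}.$$
The mean of the right side is $11m(1+\log N)/N$, which is at most $\frac14$ for large $d$. Thus $W\ge\mathbb E\,g_{\operatorname{sign}(x)}(x)^2\ge\frac9{16}$. $\square$

### 3.2 The constant $\pi$

To match Theorem 5, we replace the orthants by sets on which a smooth additive score exceeds a threshold. The threshold is implemented by an entire function which is nearly extremal for the logarithmic integral.

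*Proof of Theorem 6(b).* Fix $\gamma\in(0,\frac1{10})$. In this proof, constants may depend on $\gamma$, and $d$ is large in terms of $\gamma$. Put
$$m=\Big\lfloor(1-6\gamma)\frac{\pi d}{\log d}\Big\rfloor,\qquad\tau=\frac{1+\gamma}\pi\log m.$$

*The threshold.* Fix $b\in(\frac\pi{1+\gamma},\pi)$, let $K(\xi)=\exp(-\cosh(b(\xi+\mathrm i/2)))$, and set
$$\Phi(u)=\int_{\mathbb R}e^{\mathrm i\xi u}K(\xi)\,d\xi,\qquad\Phi_\tau(z)=\int_{-\tau}^\tau e^{\mathrm i\xi z}K(\xi)\,d\xi.$$
Both functions are real on $\mathbb R$. In the strip $-1\le\operatorname{Im}\xi\le0$ we have
$$|K(\xi)|\le\exp\big(-\cos(b/2)\cosh(b\operatorname{Re}\xi)\big).$$
Integrating along either boundary line gives $|\Phi(u)|\le C\min\{1,e^u\}$. Integrating along the middle line gives $\Phi(0)>0$, so $\Phi\ge c_0$ on $[-c_0,c_0]$ for some $c_0>0$. Since $e^{b\tau}$ is a power of $m$ with exponent greater than $1$,
$$\sup_{\mathbb R}|\Phi-\Phi_\tau|\le e^{-m},\qquad|\Phi_\tau(z)|\le Ce^{\tau|\operatorname{Im}z|}\quad(z\in\mathbb C).\tag{7}$$

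*The score.* Let $h(x)=1+\tanh(Bx)$, with $B$ so large that $(1-\gamma)\log2\le\operatorname{Ent}(h)\le\log2$, and let $\phi=\log h$. Choose a real polynomial $\psi$ within uniform distance $\gamma$ of $\sqrt{1-x^2}\,|\phi'(x)|$ on $I$. Then
$$\int\psi h\,d\mu\le\int|h'|\,d\mu+\gamma\le1+\gamma.\tag{8}$$
For $x\in I^m$, put
$$Z(x)=\sum_{i=1}^m\phi(x_i),\qquad V(x)=\frac1m\sum_{i=1}^m\psi(x_i)-\int\psi h\,d\mu.$$
By Chebyshev's inequality, there is a constant $L$ such that the event
$$\{|Z-m\operatorname{Ent}(h)|\le L\sqrt m,\ mV^2\le L\}$$
has probability at least $\frac12$ under $(h\mu)^m=e^Z\mu^m$. Pigeonholing the value of $Z$, we find $k$ with $|k-m\operatorname{Ent}(h)|\le L\sqrt m$ for which
$$\Omega=\{|Z-k|\le c_0,\ mV^2\le L\}\quad\text{satisfies}\quad\mu^m(\Omega)\ge ce^{-k}m^{-1/2}.\tag{9}$$
For a small constant $\omega\in(0,\gamma/(10L)]$, define
$$\tilde g(x)=\Phi_\tau(Z(x)-k)\,\exp\big(-\tau m\omega V(x)^2/\gamma\big).$$
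Since $\tau\le\log m$, we have $\tilde g\ge cm^{-1/10}$ on $\Omega$.

*Claim.* If $\omega$ is small enough, some polynomial $g$ of degree at most $d$ satisfies $|g-\tilde g|\le e^{-m}$ on $I^m$.

*Proof.* Substitute $x_i=\cos(\theta_i+\mathrm iy_i)$ with $|y_i|\le\omega$. For small $\omega$, the resulting function is periodic and holomorphic in a neighborhood of this region. Let $V_0$ be the value of $V$ at $y=0$. Taylor's formula and (8) give
$$|\operatorname{Im}Z|\le m\omega(1+2\gamma+V_0+C\omega),\qquad|V-V_0|\le C\omega,$$
with $C$ independent of $\omega$. The second estimate implies $\operatorname{Re}(V^2)\ge V_0^2/2-C\omega^2$. By (7),
$$\log|\tilde g|\le C+\tau m\omega\Big(1+2\gamma+V_0-\frac{V_0^2}{2\gamma}+C\omega\Big).$$
We have $V_0-V_0^2/(2\gamma)\le\gamma/2$. Fixing $\omega$ small enough, we obtain
$$\log|\tilde g|\le C+(1+3\gamma)\tau m\omega\le C+(1-2\gamma)\omega d.$$

Shifting contours bounds the Fourier coefficient of $\theta\mapsto\tilde g(\cos\theta_1,\ldots,\cos\theta_m)$ at $\alpha\in\mathbb Z^m$ by $Ce^{(1-2\gamma)\omega d-\omega|\alpha|_1}$. The coefficients with $|\alpha|_1>d$ therefore have total absolute value at most
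$$Ce^{-\gamma\omega d}\sum_{\alpha\in\mathbb Z^m}e^{-\gamma\omega|\alpha|_1}\le C^{m+1}e^{-\gamma\omega d}\le e^{-m},$$
because $m=o(d)$. The remaining partial sum is real and even in each $\theta_i$. It is thus a combination of products of Chebyshev polynomials in the $x_i$, of total degree at most $d$. $\square$

By the claim, (7) and (9),
$$|g|\le C\min\{1,e^{Z-k}\}+2e^{-m},\qquad\|g\|_2^2\ge ce^{-k}m^{-7/10}.\tag{10}$$

*The system.* Let $M=\lfloor e^k\rfloor\le e^m$, and choose $\sigma_1,\ldots,\sigma_M\in\{-1,1\}^m$ independently and uniformly. Write $\sigma_ax$ for the coordinatewise product and put $\Sigma(x)=\sum_a|g(\sigma_ax)|$.

Since $h(x)+h(-x)=2$, we have $\mathbb E\,e^{Z(\sigma_ax)}=1$ for every $x\in I^m$. By (10), $\Sigma(x)$ is a sum of independent variables in $[0,C]$ with total mean at most $C$. Hence $\mathbb E\,e^{\Sigma(x)}\le C$. By a union bound, there is a choice of signs for which $\Sigma\le m\log(7d)+C$ on the grid
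$$x_i\in\{\cos(j/d):\ 0\le j<7d\},\qquad i=1,\ldots,m.$$

Bernstein's inequality, applied in the directions $(\pm1,\ldots,\pm1)$, shows that a trigonometric polynomial $P$ of degree at most $d$ satisfies $\sum_i|\partial_{\theta_i}P|\le d\|P\|_\infty$. The supremum norm of a degree-$d$ polynomial on $I^m$ is therefore at most twice its maximum modulus on the grid. Applying this to all signed sums of the $g(\sigma_ax)$ gives $\Sigma\le10d$ on $I^m$.

Thus $g_a(x)=g(\sigma_ax)/(10d)$ is a balanced address system. By (10), its weight is at least $cm^{-7/10}d^{-2}\ge d^{-14/5}$. Finally,
$$\log_2M\ge(1-\gamma)m-O(\sqrt m)\ge(1-8\gamma)\frac{\pi d}{\log d}.$$
As $\gamma$ was arbitrary, the proof is complete. $\square$

## 4 Juntas, metric entropy and query complexity

### 4.1 Juntas and packings

The following use of Markov's inequality is familiar from work on $L_1$ influences [BB14, FHKL16]. Let $\mathbb E_i$ denote integration in the $i$-th variable.

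**Lemma 10.** *Every $f\in\mathscr P_{n,d}$ satisfies $\sum_i|f-\mathbb E_if|\le4d^2$ on $I^n$.*

*Proof.* Fix $x\in I^n$ and a set $B$ of coordinates. The function
$$P(t)=\Big[\prod_{i\in B}\big((1-t)\mathrm{Id}+t\mathbb E_i\big)f\Big](x)$$
is bounded by $1$ on $[0,1]$. It is a polynomial of degree at most $d$, because each monomial of $f$ involves at most $d$ variables. Markov's inequality gives $|\sum_{i\in B}(f-\mathbb E_if)(x)|=|P'(0)|\le2d^2$. Apply this separately to the positive and the negative terms. $\square$

*Proof of the upper bounds in Theorems 3 and 4.* Let $f\in\mathscr P_{n,d}$. By Lemma 10, the polynomials $g_i=(f-\mathbb E_if)/(4d^2)$ form an address system. Put
$$s=\log(16d^4/\varepsilon),\qquad J=\{i:\ \|g_i\|_2^2\ge2^{-H(d,s)}\}.$$
Every address system has weight at most $1$, so $|J|\le2^{H(d,s)}$. By (1), $H(d,s)=(1+o(1))\Gamma_d$. Theorem 5 shows that the system $(g_i)_{i\notin J}$ has weight less than $e^{-s}$. The Efron–Stein inequality now gives
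$$\|f-\mathbb E[f\mid x_J]\|_2^2\le\sum_{i\notin J}\|f-\mathbb E_if\|_2^2\le16d^4e^{-s}=\varepsilon.$$
This proves the upper bound in Theorem 4.

Next, let $k=\mathsf J(d,\varepsilon/64)$ and fix a finite $(\sqrt\varepsilon/8)$-net $\mathcal N$ of the compact set $\mathscr P_{k,d}$. Conditional expectations preserve $\mathscr P_{n,d}$. Placing $\mathcal N$ on every set of $k$ coordinates therefore covers $\mathscr P_{n,d}$ at radius $\sqrt\varepsilon/4$. Hence
$$\log\mathsf M(\mathscr P_{n,d},\sqrt\varepsilon/2)\le k\log n+\log|\mathcal N|,$$
and the last term does not depend on $n$. $\square$

*Proof of the lower bounds in Theorems 3 and 4.* Suppose that $(g_a)_{a\le M}$ is a balanced address system of degree $d-1$ on $I^m$, with weight $W\ge200\varepsilon$. Put $q=\lfloor(n-m)/M\rfloor$, and label $Mq$ of the remaining variables $y_{a,j}$. For $\sigma\in\{1,\ldots,q\}^M$ define, following the construction of [EIS23],
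$$f_\sigma(x,y)=\sum_ag_a(x)\,y_{a,\sigma(a)}\ \in\ \mathscr P_{n,d}.$$
The functions $g_a(x)y_{a,j}$ are orthogonal, and each has squared norm $W/(3M)$. A function of at most $M/2$ variables is orthogonal to at least $M/2$ summands of $f_\sigma$. Its squared distance from $f_\sigma$ is thus at least $W/6>\varepsilon$. Therefore $\mathsf J(d,\varepsilon)>M/2$.

A Hamming ball of radius $M/2$ contains at most $2^Mq^{M/2}$ words. A greedy choice gives at least $(\sqrt q/2)^M$ words at pairwise distance greater than $M/2$. The corresponding functions have pairwise distance greater than $\sqrt{W/3}>8\sqrt\varepsilon$. Thus, for large $n$,
$$\log\mathsf M(\mathscr P_{n,d},8\sqrt\varepsilon)\ge\tfrac13M\log n.$$

It remains to supply the system. Since $\varepsilon\le\frac1{400}$, Theorem 6(a) gives one with $M\ge2^{cd/\log d}$. If $\varepsilon\le d^{-3}$, put
$$r=\Big\lfloor\frac{\log(1/\varepsilon)}{3\log d}\Big\rfloor\ge1,\qquad d'=\Big\lfloor\frac{d-1}r\Big\rfloor=d^{1-\beta+o(1)}.$$
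Take $r$ copies of the system of degree $d'$ from Theorem 6(b), on disjoint sets of variables, and form all products of one member from each copy. This is a balanced address system of degree $d-1$. Its weight is at least $d^{-14r/5}\ge d^{1/5}\varepsilon\ge200\varepsilon$, and its size satisfies
$$\log_2M\ge(\pi-o(1))\frac{rd'}{\log d'}=(1-o(1))\Gamma_d.\qquad\square$$

### 4.2 Query complexity

*Proof of Proposition 2.* For the upper bound, take a maximal $(\sqrt\varepsilon/2)$-packing and output a member of least empirical squared error. Some member has true squared error at most $\varepsilon/4$. By the multiplicative Chernoff bound, its empirical error exceeds $\varepsilon/2$ with probability at most $e^{-Q\varepsilon/48}$. Likewise, each member of true squared error greater than $\varepsilon$ has empirical error at most $\varepsilon/2$ with probability at most $e^{-Q\varepsilon/32}$. A union bound gives the estimate.

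For the lower bound, suppose a learning rule uses $1\le Q\le n$ examples, and let $\mathcal P$ be an $8\sqrt\varepsilon$-packing. Fix $T\in\mathbb N$. Choose $f_1,\ldots,f_T\in\mathcal P$ and $\xi\in I^Q$ independently and uniformly, and define
$$F_{T+1}(x)=\frac1Q\sum_{i\le Q}\xi_ix_i,\qquad F_j=\tfrac12f_j+\sqrt\varepsilon\,F_{j+1}\quad(j\le T).$$
All these functions belong to $\mathscr P_{n,d}$. Let $X=(X_1,\ldots,X_Q)$ be an independent sample, and put $Y=(F_1(X_k))_{k\le Q}$.

The data $X,Y,f_1,\ldots,f_{j-1}$ determine the values of $F_j$ on the sample. With probability at least $1-\delta$, the rule applied to these values returns $f^*$ with $\|f^*-F_j\|_2\le\sqrt\varepsilon$. In that case $\|2f^*-f_j\|_2\le4\sqrt\varepsilon$, which identifies $f_j$. By Fano's inequality and the chain rule, the conditional mutual information satisfies
$$\mathrm I(f_1,\ldots,f_T;Y\mid X)\ge T\big((1-\delta)\log|\mathcal P|-\log2\big).\tag{11}$$

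On the other hand, $Y\in I^Q$, so its differential entropy given $X$ is at most $Q\log2$. Given also $f_1,\ldots,f_T$, the vector $Y$ is a translate of $\varepsilon^{T/2}Q^{-1}\mathbf X\xi$, where $\mathbf X=(X_{k,i})_{k,i\le Q}$. Subtracting the two differential entropies gives
$$\mathrm I(f_1,\ldots,f_T;Y\mid X)\le TQ\log(1/\sqrt\varepsilon)+Q\log Q-\mathbb E\log|\det\mathbf X|.\tag{12}$$
The last term is finite, since the logarithm of the modulus of a nonzero polynomial is integrable on a cube. Compare (11) with (12), divide by $T$ and let $T\to\infty$. $\square$

## 5 The torus

*Proof of Theorem 7.* Let $\mu$ now be Haar probability measure on the circle. We list the changes needed in each section.

*Section 2.* Define $\ell$ as in Lemma 9, and let $u_h$ be a primitive of $e\ell/\pi$. The claim in that lemma gives $\int_E\ell\,d\mu\le1/e$ for every arc $E$. Hence $u_h$ has oscillation at most $2$, and we center it so that $|u_h|\le1$. Take $\mu_t=\mu$ and $S(\theta)=\theta+tu_h(\theta)$. Then $S'=1+te\ell/\pi$, and the computation following (3), with $r=0$, gives the contraction factor $1-te/\pi+C\Lambda t^2$. Conditional densities are bounded by $2d+1$.

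The paths are now $X+tU$ with $\|U\|_\infty\le1$, so Lemma 8 is needed for $G(t)=g(X+tU)$. If $U$ is rational with common denominator $q$, apply that lemma to $G(qt)$ with parameters $qd$, $y/q$ and $t_0/q$. General $U$ follows by approximation and Fatou's lemma, since $-\log|G|\ge0$. The proof of Theorem 5 then applies with $\kappa=e/\pi-C\Lambda t_0$.

*Section 3.* In part (a), substitute $x_i=\cos\theta_i$. The estimate persists because $|\cos\theta_i|$ stochastically dominates a uniform variable on $[0,1]$.

In part (b), let $h$ be a Poisson smoothing of $e\mathbf 1_E$, where $E$ is an arc of measure $1/e$, chosen so that $1-\gamma\le\operatorname{Ent}(h)<1$. This density is positive and real analytic, and $\int|h'|\,d\mu\le e/\pi$. Let $\psi$ be a trigonometric polynomial within $\gamma$ of $|\phi'|$, and take
$$m=\Big\lfloor(1-7\gamma)\frac{\pi^2d}{e\log d}\Big\rfloor.$$
The strip estimate becomes
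$$\log|\tilde g|\le C+(e/\pi+3\gamma)\tau m\omega\le C+(1-2\gamma)\omega d,$$
so the truncation is unchanged. Replace sign changes by uniform random translations, under which $e^Z$ again has mean $1$ at every point. The resulting system has weight at least $d^{-14/5}$ and
$$\log M\ge(1-9\gamma)\frac{\pi^2d}{e\log d}.$$

*Section 4.* Replace the variables $y_{a,j}$ in $f_\sigma$, and the variables $x_i$ in $F_{T+1}$, by cosines. This only increases the distances in the packing. The determinant in (12) becomes a nonzero trigonometric polynomial, so its log-modulus is still integrable. The remaining steps are identical. $\square$
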